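\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exponentially Tight Linear Programming Error Bounds for Non-degenerate Stable Random Walks with Drift in the Quarter-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear programs that bound componentwise linear performance measures of a nearest-neighbor random walk in the quarter-plane. The program of Goseling, Boucherie and van Ommeren can be infeasible, and its accuracy cannot be prescribed. We replace its product-form distribution by an optimized signed sum of product forms. For every irreducible walk with non-degenerate interior steps that satisfies the stability criterion for non-zero drift, the new program is feasible, and $O(\kappa^{-1}L^2(\log(1/\eps)+L^2/\kappa)^2)$ variables give bounds at distance $\eps$. Here $e^{-L}$ is a lower bound on the stability margins and the non-zero transition probabilities, and $1-\kappa$ is the absolute uncentered correlation of an interior step.
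\end{abstract}

\section{Introduction}

Let $R$ be a nearest-neighbor random walk on $S=\{0,1,\dots\}^2$, with one step distribution in the interior, one on each axis and one at the origin. Its stationary distribution $\pi$ is usually unknown. We want guaranteed upper and lower bounds on $\FF=\sum_n\pi(n)F(n)$, where $F$ is affine on each of these four parts of $S$. Mean queue lengths and idle probabilities are of this form.

Goseling, Boucherie and van Ommeren~\cite{GBO} proved that such bounds are given by the optimal values of finite linear programs. Following the Markov reward approach~\cite{DP}, they compare $R$ with a given perturbed walk that has a geometric product-form distribution. Their theorem does not say that the programs are feasible, or that the bounds are close. In their main example the programs for the mean queue length are infeasible at loads above $1/2$.

The \emph{main contribution} of this paper, Theorem~\ref{th:main}, removes both defects. We assume that $R$ is irreducible, has non-degenerate interior steps and satisfies the classical stability criterion for non-zero interior drift (Assumption~\ref{ass}). Let $\delta$ be a lower bound on the margins in this criterion and on the non-zero transition probabilities. Let $1-\kappa$ be the absolute uncentered correlation of the two coordinates of an interior step. We construct feasible linear programs whose values enclose $\FF$, differ by at most $\eps$, and are obtained with
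\begin{equation}\label{eq:size}
O\Big(\kappa^{-1}\log^2(1/\delta)\,\big(\log(1/\eps)+\kappa^{-1}\log^2(1/\delta)\big)^2\Big)
\end{equation}
variables and constraints. The interior drift need not be small, it may point away from an axis, and no monotonicity is required. As long as $\kappa$ is bounded below, it follows that $\FF$ is computable in time polynomial in the length of the input and the number of digits requested. Walks without diagonal interior steps, such as coupled processors, have $\kappa=1$.

The programs optimize over signed sums of geometric product forms with fixed ratios. Their analysis has two parts. A probabilistic argument bounds the bias terms up to the boundary of the stability region. An analytic argument shows that few ratios suffice.

The method of~\cite{GBO} has been extended to higher dimensions~\cite{BG18}, where infeasibility at high load is again observed, and to perturbed walks whose invariant measure is a sum of geometric terms~\cite{CBG,BG17}. Such sums also underlie the compensation approach~\cite{AWZ}, which requires special step sets. Closest to our work is that of Bai and Goseling~\cite{BG19}. They bound the bias terms by quadratic and geometric functions, provided that every non-zero coordinate has negative drift in every state. This is more restrictive than stability, and the resulting performance bounds come without a guarantee on their distance.

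Linear programming bounds for queueing networks go back to~\cite{KK}; see~\cite{KMSS} for recent work on certificates for long-run averages. Arbitrary accuracy can be reached by truncation, either with linear programs~\cite{KTSB} or with other computable error bounds~\cite{IG,MSK}. Approximability of stable two-counter systems is studied in~\cite{BKKN}. A truncation keeps an unknown for each retained state, or for each retained value of one coordinate. It therefore needs a power of $1/\delta$ unknowns in general (Section~\ref{sec:motivation}), and in this parameter~\eqref{eq:size} is exponentially smaller. Boundary value methods~\cite{FIM} give integral formulas for the generating function of $\pi$. We take from them the continuation of this function along the zeros of the kernel, and supply estimates that are uniform in the walk.

Section~\ref{sec:prelim} contains the model and the basic error bound, and Section~\ref{sec:motivation} an example that shows what has to be overcome. The linear programs are constructed and analyzed in Section~\ref{sec:result}. Section~\ref{sec:general} treats bounded performance measures for a class of walks with zero drift, and gives lower bounds on the number of ratios. Sections~\ref{sec:examples} and~\ref{sec:disc} contain examples and a discussion.

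\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

As in~\cite{GBO}, $C_1$ and $C_2$ are the horizontal and vertical axes without the origin, $C_3$ is the origin and $C_4$ is the interior. From $n\in C_k$ the walk makes the step $u\in\{-1,0,1\}^2$ with probability $p_{k,u}$, which is zero if $n+u\notin S$. We write $P$ for the transition matrix, $X_t$ for the state at time $t$, and
\[
p_u=p_{4,u},\qquad |n|=n_1+n_2,\qquad e_1=(1,0),\quad e_2=(0,1),\quad d_1=(1,1).
\]
Let $m$, $m'$ and $m''$ be the mean steps in $C_4$, $C_1$ and $C_2$, and put
\[
\gamma_1=m_1m_2'-m_2m_1',\qquad \gamma_2=m_2m_1''-m_1m_2''.
\]

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item $R$ is irreducible. The vectors $u$ with $p_u>0$ span $\mathbb R^2$, and in each coordinate both values $\pm1$ occur among them.
\item $\min\{m_1,m_2\}<0$, and the following implications hold:
\[
m_2<0\Rightarrow\gamma_1<0,\quad m_1<0\Rightarrow\gamma_2<0,\quad
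m_2'=0\Rightarrow m_1'<0,\quad m_1''=0\Rightarrow m_2''<0.
\]
\end{enumerate}
\end{assumption}

This assumption is in force everywhere except in Subsection~\ref{ssec:zero}. Part~(b) is the classical stability criterion. If $R$ is irreducible and aperiodic, the walk on $\mathbb Z^2$ with step distribution $(p_u)$ is irreducible, and $m\neq0$, then (b) is equivalent to positive recurrence; see~\cite{FMM} and, for this corrected form, \cite[Lemma~1]{KM}. Since the assumption is symmetric in the coordinates, we take $m_2<0$.

Fix a \emph{margin} $\delta\in(0,1/4]$ with three properties. Each non-zero $p_{k,u}$ with $u\ne0$ is at least $\delta$. Each negative $m_i$ is at most $-\delta$. Each quantity that an implication in (b) requires to be negative is at most $-\delta$. Let $L=\log(1/\delta)$ and
\[
\sigma_i^2=\sum_up_uu_i^2,\qquad \sigma_{12}=\sum_up_uu_1u_2,\qquad
\kappa=1-\frac{|\sigma_{12}|}{\sigma_1\sigma_2}.
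\]
Then
\begin{equation}\label{eq:kappa}
\sum_up_u(\theta\cdot u)^2\ \ge\ \kappa(\sigma_1^2\theta_1^2+\sigma_2^2\theta_2^2),\qquad\theta\in\mathbb R^2.
\end{equation}
The Cauchy--Binet formula gives $\sigma_1^2\sigma_2^2-\sigma_{12}^2\ge\delta^2$, so $\kappa\ge\delta^2/2$. Constants implied by $O(\cdot)$ are absolute. In angles and in front of contour integrals, $\pi$ denotes the usual number.

\subsection{Problem statement}

A function is \emph{$C$-linear} if it is affine on each $C_k$. Let $F$ be $C$-linear and scaled such that
\begin{equation}\label{eq:F}
|F(n)|\le1+|n|.
\end{equation}
Given $\eps\in(0,1)$, we look for small linear programs with values $\FF^-\le\FF\le\FF^+$ and $\FF^+-\FF^-\le\eps$. For a signed measure $\nu$ on $S$ we use the norms $\|\nu\|_1$ and $\|\nu\|_2$ of $\ell^1(S)$ and $\ell^2(S)$, and we write
\[
\nu F=\sum_n\nu(n)F(n),\qquad \|\nu\|_V=\sum_n|\nu(n)|V(n),\qquad V(n)=(1+n_1)^2(1+n_2)^2.
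\]

\subsection{Markov reward approach to error bounds}

Let $T_0=\min\{t\ge0:X_t=0\}$ and
\[
h(n)=\EE_n\sum_{t<T_0}\big(F(X_t)-\FF\big).
\]
The differences $h(n+u)-h(n)$ are the infinite-horizon \emph{bias terms}. We call $M\ge1$ a \emph{bias constant} if $|h|\le MV$ for every function $F$ that satisfies~\eqref{eq:F}. Subsection~\ref{ssec:bias} shows that $\pi$ and $h$ are well defined and provides such a constant. We use the standard error bound of the Markov reward approach in the following form.

\begin{theorem}[cf.~\cite{DP}]\label{th:error}
Let $M$ be a bias constant, and let $\bar\pi$ be a signed measure of total mass one with $\|\bar\pi\|_V<\infty$. Then $|\FF-\bar\pi F|\le M\|\bar\pi P-\bar\pi\|_V$.
\end{theorem}
\begin{proof}
We have $Ph-h=\FF-F$. Away from the origin this follows by conditioning on the first step, and at the origin it is the cycle formula for $\pi$. Hence $(\bar\pi P-\bar\pi)h=\FF-\bar\pi F$, all sums being absolutely convergent.
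\end{proof}

In~\cite{GBO}, $\bar\pi$ is stationary for a perturbed matrix $\bar P$, so that $\bar\pi P-\bar\pi=\bar\pi(P-\bar P)$. The residual $\bar\pi P-\bar\pi$ is linear in $\bar\pi$ and makes no reference to $\bar P$. This allows us to treat $\bar\pi$ as a variable.

\section{Motivating example}\label{sec:motivation}

The symmetric walk with joint departures~\cite{GBO} makes each of the steps $e_1$ and $e_2$ with probability $\lambda$ in every state. In the interior it makes the step $-d_1$ with probability $\mu=1-2\lambda$. On an axis it moves towards the origin with probability $\mu^*\in(0,\mu]$. Otherwise it stays put. For loads $1/2\le\lambda/\mu<1$, Assumption~\ref{ass} holds with
\begin{equation}\label{eq:joint}
m_1=m_2=\lambda-\mu,\qquad \delta=-\gamma_1=-\gamma_2=(\mu-\lambda)\mu^*,\qquad \kappa=\frac{\lambda}{\lambda+\mu}\ge\frac13 .
\end{equation}
For $F(n)=n_1$ and $\mu^*=0.4\mu$, the programs of~\cite{GBO} are reported to be infeasible when $\lambda/\mu>1/2$. The drift condition of~\cite{BG19} requires $\lambda<\mu^*$ and fails too. Truncation applies, but it is expensive.

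\begin{proposition}\label{prop:trunc}
For $1/2\le\lambda/\mu<1$, a set of stationary probability at least $1/2$ has at least $1/(8\sqrt\delta)$ states.
\end{proposition}
\begin{proof}
Balancing the flow between consecutive levels gives, for $j\ge0$,
\[
\lambda\,\pi\{n_1=j\}\le\mu\,\pi\{n_1=j+1\},\qquad
\lambda\,\pi\{n_1-n_2=j\}\le(\lambda+\mu^*)\,\pi\{n_1-n_2=j+1\}.
\]
Summing the resulting geometric lower bounds, and using symmetry, we see that each state has probability at most $\min\{(\mu-\lambda)/\mu,\ \mu^*/(\lambda+\mu^*)\}\le4\sqrt\delta$.
\end{proof}

Note that $\delta$ can be small for two reasons. The interior drift may be small, or the service on the axes may be slow while the interior drift is of order one. Our estimates have to cover both.

\section{Linear programs with a prescribed error}\label{sec:result}

We state the programs in Subsection~\ref{ssec:lp} and find a bias constant in Subsection~\ref{ssec:bias}. Subsections~\ref{ssec:cont} and~\ref{ssec:approx} produce a good feasible point. The main result follows in Subsection~\ref{ssec:main}.

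\subsection{An optimized error bound}\label{ssec:lp}

Let $H,K\ge1$ be integers and $J=2HK$. Let $w_1<\dots<w_J$ be the numbers
\[
2^k\Big(1+\frac{2l-1}{2K}\Big),\qquad -H\le k<H,\quad 1\le l\le K,
\]
and define the \emph{ratios} $r_j=(1-w_j)/(1+w_j)$. They are distinct and non-zero, $r_1>0$, and $|r_j|\le1-2^{-H}$. Geometric spacing of this kind comes from rational approximation~\cite{Newman}.

Let $\GG$ be the span of the sequences $(r_j^k)_{k\ge0}$, $j\le J$. We describe it by the Takenaka--Malmquist basis~\cite{Walsh}. Put $r_{J+1}=r_{J+2}=0$ and, for $i,j\le J+2$,
\begin{equation}\label{eq:phi}
\sum_{k\ge0}\phi_j(k)x^k=\frac1{1-r_jx}\prod_{l<j}\frac{x-r_l}{1-r_lx},\qquad
\phi_{ij}(n)=\phi_i(n_1)\phi_j(n_2).
\end{equation}

\begin{lemma}\label{lem:basis}
The $\phi_{ij}$ are orthogonal in $\ell^2(S)$, with $\|\phi_{ij}\|_2\ge1$ and
\[
\|\phi_{ij}\|_V\le\Lambda:=2^{8H+21}(J+2)^6 .
\]
The sequences $\phi_1,\dots,\phi_J$ span $\GG$. If $\bar\pi\in\GG\otimes\GG$, then $\bar\pi P$ is a linear combination of the $\phi_{ij}$ with $i,j\le J+2$.
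\end{lemma}
\begin{proof}
The factors in the product in~\eqref{eq:phi} have modulus one on the unit circle, and the inner product with $(r^k)_k$ evaluates a generating function at $r$. Hence the $\phi_j$ are orthogonal and $\|\phi_j\|_2^2=1/(1-r_j^2)$.

Let $\varrho=1+2^{-H}/(4(J+2))$. On $|x|=\varrho$ we have $|1-r_lx|\ge2^{-H-1}$, and each factor in the product has modulus at most $(\varrho-|r_l|)/(1-|r_l|\varrho)\le1+1/(J+2)$. Cauchy's estimate gives $|\phi_j(k)|\le e\,2^{H+1}\varrho^{-k}$. So $\sum_k(1+k)^2|\phi_j(k)|\le1400(J+2)^32^{4H}\le\sqrt\Lambda$.

By partial fractions and a count of dimensions, $\phi_1,\dots,\phi_J$ span $\GG$, and $\phi_1,\dots,\phi_{J+2}$ span the sequences that agree with a member of $\GG$ for $k\ge2$. A sequence of the latter kind results if a member of $\GG$ is restricted to $\{0\}$ or to $\{1,2,\dots\}$ and then shifted by at most one place. The map $\bar\pi\mapsto\bar\pi P$ is a linear combination of tensor products of such operations.
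\end{proof}

The variables of the following problems are $c_{ij}$ for $i,j\le J$, and $E_{ij}$, $G_{ij}$ for $i,j\le J+2$. We abbreviate $\bar\pi=\sum_{i,j\le J}c_{ij}\phi_{ij}$.

\begin{problem}\label{pr:up}
\begin{align}
\text{minimize }\ &\bar\pi F+M\Lambda\sum_{i,j}G_{ij},\notag\\
\text{subject to }\ &\sum_n\bar\pi(n)=1,\qquad \bar\pi P-\bar\pi=\sum_{i,j}E_{ij}\phi_{ij},\qquad -G_{ij}\le E_{ij}\le G_{ij}.\label{eq:constr}
\end{align}
\end{problem}

\begin{problem}\label{pr:low}
Maximize $\bar\pi F-M\Lambda\sum_{i,j}G_{ij}$ subject to~\eqref{eq:constr}.
\end{problem}

By Lemma~\ref{lem:basis}, the second constraint in~\eqref{eq:constr} amounts to $(J+2)^2$ linear equations, which express the $E_{ij}$ in the $c_{ij}$. Both problems are therefore finite linear programs.

\subsection{Bounding the bias terms}\label{ssec:bias}

We begin with a Lyapunov function of the kind used in~\cite{FMM}, keeping track of $\delta$.

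\begin{lemma}\label{lem:lyap}
There are a function $U$ and a number $A$ with $100\le A\le\delta^{-O(1)}$ such that $|n|\le\sqrt{U(n)}\le A|n|$ and
\begin{equation}\label{eq:drift}
PU(n)-U(n)\le-(1+|n|)+A\mathbf 1_{|n|\le A}.
\end{equation}
The walk is positive recurrent, and $\sum_n\pi(n)e^{2\tau|n|}\le\delta^{-O(1)}$ for $\tau=A^{-3}/8$.
\end{lemma}
\begin{proof}
Let $\ell(n)=-m_2n_1+m_1n_2$, so that $\ell(m)=0$, $\ell(m')=\gamma_1$ and $\ell(m'')=-\gamma_2$. Put
\[
\ell_1(n)=\ell(n)+\tfrac\delta2n_2,\qquad
\ell_2(n)=\begin{cases}-\ell(n)+\frac\delta2n_1,&\text{if }m_1<0,\\
3\delta^{-1}(n_2-2\delta^{-1}n_1),&\text{if }m_1\ge0.\end{cases}
\]
Then $\ell_1(m)$, $\ell_2(m)$, $\ell_1(m')$ and $\ell_2(m'')$ are at most $-\delta^2/2$. Moreover $\max_i\ell_i(n)\ge\delta|n|/4$ on $S$, and $\ell_2<0$ on $C_1$. If $\bar m(n)$ is the mean step at $n$, it follows that
\begin{equation}\label{eq:lin}
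\sum_{i=1,2}\ell_i(n)^+\,\ell_i(\bar m(n))\le-\delta^3|n|/8
\end{equation}
outside $C_2$. If $m_1<0$, then $\ell_1<0$ on $C_2$, and~\eqref{eq:lin} holds there too. If $m_1\ge0$, then $\ell_2(m'')\le-3$, so on $C_2$ the left-hand side is at most $(6-9/\delta)n_2$, and~\eqref{eq:lin} again holds.

Let $U=8\delta^{-3}\sum_i(\ell_i^+)^2$. The inequality $((s+t)^+)^2\le(s^+)^2+2s^+t+t^2$ gives $PU-U\le-2|n|+\delta^{-O(1)}$. Choose $A=\delta^{-O(1)}$ such that~\eqref{eq:drift} holds and $W=\sqrt U$ changes by at most $A$ between neighboring states. Positive recurrence follows from Foster's criterion.

For $|n|>A$, concavity gives $PW-W\le(PU-U)/(2W)\le-1/(2A)$. Since $e^w\le1+w+w^2$ for $|w|\le1$, we get $Pe^{2\tau W}\le(1-\tau/(2A))e^{2\tau W}$ in these states. In the other states $Pe^{2\tau W}\le2$. Recall that $Pg\le g-f+b$, with $f,g\ge0$ and $b$ constant, implies $\pi f\le b$ \cite[Theorem~14.3.7]{MT}. Hence $\pi e^{2\tau W}\le4A/\tau$.
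\end{proof}

It remains to reach the origin from $\{|n|\le A\}$. Prescribing every step would give a probability exponentially small in $A$, which is useless for us. Instead, we reduce the distance by a constant factor at a time.

\begin{lemma}\label{lem:scale}
There is an absolute constant $c_1$ with the following property. Let $m_2<0<m_2'$, and let the integer $z\ge1$ satisfy $\Theta:=c_1\log(z/\delta)\le\kappa z$. With probability at least $\exp(-O(\Theta/\kappa))$, the walk started at $(z,0)$ reaches $\{n\in C_1:n_1\le3z/4\}$ within $(z/\delta)^{O(1)}$ steps and without leaving $C_1\cup C_4$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $c_1$, which is chosen last. As $z\ge c_1$, we may assume $z\ge16$. Put $s=\Theta/(\kappa z)\le1$ and $\varphi(\theta)=\sum_up_ue^{\theta\cdot u}$. Fix $\theta=(-s,\theta_2)$, where $\theta_2$ minimizes $\varphi(-s,\cdot)$. By Assumption~\ref{ass}(a) the minimizer exists and $e^{|\theta_2|}\le e/\sqrt\delta$. Let
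\[
\tilde p_u=p_ue^{\theta\cdot u}/\varphi(\theta),\qquad \psi(w)=e^w-1-w\ge\tfrac13\min\{w^2,1\}.
\]
There is an absolute $c_0\in(0,1)$ such that, for $\nu\in\{p,\tilde p\}$ and both signs,
\begin{equation}\label{eq:psi}
\sum_u\nu_u\psi(\pm\theta\cdot u)\ge c_0\kappa s^2\sum_u\nu_uu_1^2 .
\end{equation}
Indeed, if $|\theta_2|\ge2$, then $|\theta\cdot u|\ge s|u_1|$ for every $u$. Otherwise $|\theta\cdot u|\le3$ and $e^{-6}p_u\le\nu_u\le e^6p_u$, and we apply~\eqref{eq:kappa}.

\emph{Case 1: $\varphi(\theta)\le1$.} Here a single excursion from the axis is unlikely to travel far to the left. We claim that $\varphi(\theta')\le1$ for some $\theta'=(-s',\theta_2')$ with $c_0\kappa s\le s'\le1$ and $\theta_2'\ge0$. If $\theta_2\ge0$, take $\theta'=\theta$. Otherwise $\theta_2m_2>0$, and~\eqref{eq:psi} gives
\[
0\ge\varphi(\theta)-1\ge-sm_1+c_0\kappa s^2\sigma_1^2 .
\]
Then $s'=c_0\kappa s$ satisfies $\varphi(-s',0)\le1-s'm_1+s'^2\sigma_1^2\le1$, which proves the claim.

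Thus $e^{\theta'\cdot X_t}$ is a supermartingale while the walk is in $C_4$. From a state $(j,1)$ with $j\ge3z/4-1$, the probability of reaching $\{n\in C_4:n_1\le z/2\}$ before leaving $C_4$ is therefore at most $e^{-s'(z/4-1)}\le e^{1-c_0\Theta/4}$.

Let $T'$ be the first time that the first coordinate is at most $z/2$, and let $T=\lceil(16z/\delta^2)^2\rceil$. Up to time $T'$ the walk is in $C_1\cup C_4$. There the function $\ell_1$ from the previous proof has drift at most $-\delta^2/2$, and $n_2^2$ has drift at most $1$. Since $\ell_1(z,0)\le z$ and $\ell_1(n)\ge-n_2$, stopping at $\min\{T,T'\}$ yields
\[
\tfrac12\delta^2T\,\PP(T'>T)\le z+\sqrt T .
\]
So $\PP(T'>T)\le1/4$. Suppose that $T'\le T$ and that the target has not been visited by time $T'$. Then the last visit to the axis was followed by an excursion of the kind just estimated. A union bound over the time of that visit shows that this has probability at most $Te^{1-c_0\Theta/4}$, which is at most $1/4$ for large $c_1$. The target is thus reached with probability at least $1/2$.

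\emph{Case 2: $\varphi(\theta)>1$.} Here we make one excursion do the work. By the choice of $\theta_2$, the mean of $\tilde p$ has the form $(-v,0)$. Put $\tilde\sigma^2=\sum_u\tilde p_uu_1^2$. Since $\sum_u\tilde p_u\psi(-\theta\cdot u)=1/\varphi(\theta)-1+sv\le sv$, inequality~\eqref{eq:psi} gives
\[
c_0\Theta\tilde\sigma^2/z\le v\le1 .
\]
Also $\varphi(\theta)\le\varphi(-s,0)\le e$, so each non-zero $\tilde p_u$ with $u\neq0$ is at least $\delta^{O(1)}$. Choose an odd $t$ with $|tv-z/2|\le1$. Then $t\le z/v\le(z/\delta)^{O(1)}$ and $t\tilde\sigma^2\le z^2/(c_0\Theta)$.

Let $Z_j=(Z_{j,1},Z_{j,2})$ be the walk on $\mathbb Z^2$ with step distribution $\tilde p$ and $Z_0=0$. Its second coordinate is symmetric. By Cauchy--Schwarz,
\[
\PP(Z_{t-1,2}=0)=\sum_k\PP(Z_{(t-1)/2,2}=k)^2\ge1/t .
\]
By the hitting time theorem~\cite{HK}, the second coordinate first hits $-1$ at time $t$ with probability $t^{-1}\PP(Z_{t,2}=-1)\ge\delta^{O(1)}t^{-2}$. By the maximal form of Bernstein's inequality~\cite{Freedman} and $z\ge\Theta$,
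\[
\PP\Big(\max_{j\le t}|Z_{j,1}+vj|>z/8\Big)\le2\exp\Big(-\frac{z^2/64}{2t\tilde\sigma^2+z/2}\Big)\le2e^{-c_0\Theta/160}.
\]
For large $c_1$, the event that the first hit of $-1$ occurs at time $t$ and that this maximum is at most $z/8$ therefore has probability at least $(\delta/z)^{O(1)}$. On this event the likelihood ratio of $p$ with respect to $\tilde p$ is
\[
\varphi(\theta)^te^{-\theta\cdot Z_t}\ge e^{-sz+\theta_2}\ge\delta^{O(1)}e^{-\Theta/\kappa}.
\]
With probability at least $\delta$, the walk $R$ steps from $(z,0)$ to height one. If it then follows a path in this event, it avoids the vertical axis and returns to $C_1$ with first coordinate at most $5z/8+2\le3z/4$.
\end{proof}

\begin{theorem}\label{th:bias}
There is an absolute constant $c$ such that, under Assumption~\ref{ass}, $\exp(cL^2/\kappa)$ is a bias constant.
\end{theorem}
\begin{proof}
Call a state \emph{good} if the origin is reached from it within $\delta^{-O(1)}$ steps with probability at least $\exp(-O(L^2/\kappa))$. The implied constants will be enlarged a bounded number of times.

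Consider $(z,0)$ with $z\le\delta^{-O(1)}$. If $m_2'=0$, the walk stays on the axis with drift at most $-\delta$, and the state is good by Markov's inequality. If $m_2'>0$, then $O(L)$ applications of Lemma~\ref{lem:scale}, each with $\Theta=O(L)$, lead to a state $(z',0)$ with $z'=O(L/\kappa)$.

From there a possible path of length $O(z')$ leads to the origin. Indeed, Lemma~\ref{lem:scale} shows that some possible path in $C_1\cup C_4$ starts on the axis and ends on it further to the left. Take a shortest one, and use its translates as long as the first coordinate exceeds its length. Finish with a shortest path to the origin, which exists by irreducibility. The lengths of these pieces are bounded in terms of the set $\{(k,u):p_{k,u}>0\}$. There are finitely many such sets, so the bound is absolute. The path has probability at least $\delta^{O(L/\kappa)}$, and $(z,0)$ is good. By symmetry, $(0,z)$ is good if $m_1<0$ or $m_1''=0$.

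Next let $n\in C_4$ with $|n|\le A+2$. Choose $T=\delta^{-O(1)}$ with $T\ge2(A+2)/\delta$ and $e^{-\delta^2T/8}\le1/(2T+2)$. By Hoeffding's inequality, the second coordinate of the walk on $\mathbb Z^2$ with step distribution $p$, started at $n$, hits zero by time $T$ with probability at least $1-1/(2T+2)$. Hence $n$ is good if $m_1<0$ or $m_1''=0$.

In the remaining case $m_1\ge0$ and $m_1''\ge\delta$. The first coordinate of the walk on $\mathbb Z^2$ is now a submartingale. By optional stopping it stays positive up to time $T$ with probability at least $n_1/(n_1+T)\ge1/(T+1)$. So $R$ hits $C_1$ by time $T$ with probability at least $1/(2T+2)$, and $n$ is good. From $C_2$ the walk enters $C_1\cup C_4$ in one step with probability at least $\delta$.

In all cases, every state with $|n|\le A$ is good. By the strong Markov property, the expected number of visits to these states before $T_0$ is at most $\exp(O(L^2/\kappa))$, whatever the initial state. Summing~\eqref{eq:drift} up to $T_0$ gives
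\[
\EE_n\sum_{t<T_0}(1+|X_t|)\le A^2|n|^2+A\exp(O(L^2/\kappa)).
\]
Inequality~\eqref{eq:drift} also gives $|\FF|\le A$. Therefore $|F(n)-\FF|\le(1+A)(1+|n|)$, and the result follows.
\end{proof}

\subsection{Continuing the generating function}\label{ssec:cont}

Let
\[
\Pi_k(x,y)=\sum_{n\in C_k}\pi(n)x^{n_1}y^{n_2},\qquad \Pi=\sum_k\Pi_k,\qquad Q_k(x,y)=1-\sum_up_{k,u}x^{u_1}y^{u_2}.
\]
Thus $\Pi_1$ depends only on $x$ and $\Pi_2$ only on $y$. The balance equations read
\begin{equation}\label{eq:fe}
Q_1\Pi_1+Q_2\Pi_2+Q_3\Pi_3+Q_4\Pi_4=0,\qquad |x|,|y|\le1,
\end{equation}
and none of the four products contains negative powers. With $\eta=\sqrt\kappa/100$ and $\tau$ from Lemma~\ref{lem:lyap}, we will continue $\Pi$ in each variable to
\[
\DD=\big\{\varrho e^{\ii\alpha}:0\le\varrho\le\exp(\max\{\tau,\eta|\sin\alpha|\})\big\}.
\]
What matters is that $\eta$ depends only on $\kappa$. We need lower bounds on $|Q_4|$ and $|Q_1|$.

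\begin{lemma}\label{lem:kernel}
Let $m_2<0$ and $0\le\eta_1\le\eta_2\le\eta$. Put $a=\eta_1|\sin\alpha|$ and $b=\eta_2|\sin\beta|$. Then
\[
|Q_4(e^{a+\ii\alpha},e^{b+\ii\beta})|\ \ge\ \tfrac12\Re Q_4(e^{\ii\alpha},e^{\ii\beta})\ \ge\ \tfrac14\kappa\delta(\sin^2\alpha+\sin^2\beta).
\]
\end{lemma}
\begin{proof}
Write $q=Q_4(e^{\ii\alpha},e^{\ii\beta})$, $\theta=(\sin\alpha,\sin\beta)$ and
\[
\vartheta_u=u_1\alpha+u_2\beta,\qquad \rho_u=1-\cos\vartheta_u,\qquad s_u=u_1^2\theta_1^2+u_2^2\theta_2^2 .
\]
Let $\rho=\sum_up_u\rho_u=\Re q$ and $s=\sum_up_us_u$. We have
\[
|\theta\cdot u|=|\sin(u_1\alpha)+\sin(u_2\beta)|\le2|\sin(\vartheta_u/2)|=\sqrt{2\rho_u}.
\]
So~\eqref{eq:kappa} gives $\kappa s\le2\rho$, which proves the second inequality.

Let $\chi=-1$ if $\cos\alpha$ and $\cos\beta$ are both negative, and $\chi=1$ otherwise. We claim that
\begin{equation}\label{eq:trig}
|\chi\,\theta\cdot u-\sin\vartheta_u|\le2\rho_u+2\sqrt{s_u\rho_u}.
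\end{equation}
This is trivial for $u=0$. For $u=\pm e_i$ the left-hand side vanishes if $\chi=1$, and $\rho_u\ge1$ if $\chi=-1$. For diagonal $u$, let $(\alpha',\beta')=(u_1\alpha,u_2\beta)$, shifted by $(\pi,-\pi)$ if $\chi=-1$. Then
\[
\chi\,\theta\cdot u-\sin\vartheta_u=\sin\alpha'+\sin\beta'-\sin(\alpha'+\beta')=4\sin\tfrac{\alpha'}2\sin\tfrac{\beta'}2\sin\tfrac{\vartheta_u}2 .
\]
One of the two angles, say $\alpha'$, has a non-negative cosine. Hence $|\sin(\alpha'/2)|\le|\sin\alpha'|/\sqrt2\le\sqrt{s_u/2}$, and~\eqref{eq:trig} follows. Averaging it over $u$ yields
\[
|\theta\cdot m|\le|\Im q|+2\rho+2\sqrt{s\rho}\le6|q|/\sqrt\kappa .
\]
Let $d=m_1a+m_2b$. If $m_1\le0$, then $d\le0$. If $m_1>0$, then
\[
d\le\eta_2(m_1|\theta_1|-|m_2\theta_2|)\le\eta|\theta\cdot m|\le0.06|q| .
\]
As $\Re q\ge0$, in both cases $|q-d|\ge0.94|q|$. Finally, with $t_u=au_1+bu_2$,
\[
Q_4(e^{a+\ii\alpha},e^{b+\ii\beta})=q-d-\sum_up_u\big[t_u(e^{\ii\vartheta_u}-1)+(e^{t_u}-1-t_u)e^{\ii\vartheta_u}\big].
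\]
Here $\sum_up_ut_u^2\le2\eta^2s\le4\cdot10^{-4}\rho$ and $|e^{\ii\vartheta_u}-1|^2=2\rho_u$. By Cauchy--Schwarz the last sum has modulus at most $0.03\rho$. This proves the first inequality.
\end{proof}

Write $Q_4=1-f_+(x)y-f_0(x)-f_-(x)/y$ and $Q_1=1-g_+(x)y-g_0(x)$. The proof of the next lemma was suggested by a property of diffusions in a half-plane. The characteristic exponent of their boundary trace is a Rogers function, so its value lies in a half-plane that turns with the argument~\cite{Kw}.

\begin{lemma}\label{lem:boundary}
Let $\sin\alpha\ne0$. On the segment $\{e^{a+\ii\alpha}:0\le a\le\eta|\sin\alpha|\}$, let $Y(x)$ be a zero of $y\mapsto yQ_4(x,y)$ that is continuous in $x$ and satisfies $|Y(e^{\ii\alpha})|\le1$. Then $|Q_1(x,Y(x))|\ge\delta^3\sin^2\alpha/50$ on the segment. The same holds with the coordinates exchanged.
\end{lemma}
\begin{proof}
We use only Assumption~\ref{ass}(a), so the last claim follows by symmetry. Write $x=\pm e^{a+\ii\alpha_0}$ with $0<|\alpha_0|\le\pi/2$, and put
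\[
\omega=1+\ii a/\alpha_0,\qquad \LL(z)=\Re(\omega z),\qquad \zeta=\sin^2\alpha/10 .
\]
Both $a$ and $|a/\alpha_0|$ are at most $0.01$. Differentiation in $v$ shows that
\[
1-\LL\big(e^{v(a+\ii\alpha_0)}\big)=\Big(\alpha_0+\frac{a^2}{\alpha_0}\Big)\int_0^ve^{wa}\sin(w\alpha_0)\,dw .
\]
For $v\in\{\pm\frac12,\pm1\}$ this is at least $e^{-a}(1-\cos v\alpha_0)\ge\alpha_0^2/10\ge\zeta$. For these $v$ also $\LL(e^{v(a+\ii\alpha_0)})\ge-0.02$. Furthermore
\[
\big|\LL\big(\ii e^{\pm(a+\ii\alpha_0)/2}\big)\big|\le e^{a/2}\big(|\sin(\alpha_0/2)|+0.01\big)<0.9\le1-\zeta .
\]
So, for either sign in $x$ and for $j\in\{\pm1,\pm2\}$, the square roots $w$ of $x^j$ satisfy $|\LL(w)|\le1-\zeta$. We combine this with the identity
\[
\LL(w)^2-\LL(z)\LL(w^2/z)=|\omega z|^2\big(\Im(w/z)\big)^2\ge0 .
\]
For a Laurent polynomial $f$ with non-negative coefficients, let $f^*$ be the sum of its non-constant coefficients. By linearity we obtain
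\begin{equation}\label{eq:half}
\LL(f(x))\le f(1)-\zeta f^*,\qquad \LL\Big(\frac{f(x)}z\Big)\le\frac{f(1)-\zeta f^*}{\LL(z)}\quad\text{if }\LL(z)>0 .
\end{equation}
The first inequality holds if the exponents of $f$ lie in $[-1,1]$, and the second if they lie in $[-2,2]$.

Let $\Gamma=1-f_0(x)-f_+(x)Y$ and $\xi=\LL(\Gamma)$. Then $Y\Gamma=f_-(x)$. Whenever $\xi>0$ we have $\Gamma=1-f_0-f_+f_-/\Gamma$. Since $f_+(1)+f_0(1)+f_-(1)=1$, it then follows from~\eqref{eq:half} that
\begin{equation}\label{eq:xi}
(\xi-f_+(1))(\xi-f_-(1))\ge\zeta\big(\xi f_0^*+(f_+f_-)^*\big).
\end{equation}
The interior steps span $\mathbb R^2$, so $f_0^*\ge\delta$ or $(f_+f_-)^*\ge\delta^2$. Hence $\xi$ never lies in the closed interval between the positive numbers $f_+(1)$ and $f_-(1)$. At $a=0$ we have $\xi=\Re\Gamma\ge f_-(1)$. By continuity in $a$, $\xi>\max\{f_+(1),f_-(1)\}\ge\delta$ on the whole segment.

Now~\eqref{eq:xi} gives $\xi(\xi-f_-(1))\ge\zeta\delta^2$. Distinguishing $\xi\le2$ and $\xi>2$, we find $1-f_-(1)/\xi\ge\zeta\delta^2/4$. Apply~\eqref{eq:half} to $Q_1(x,Y)=1-g_0-g_+f_-/\Gamma$. This gives
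\[
\LL(Q_1(x,Y))\ge\zeta g_0^*+g_+(1)\big(1-f_-(1)/\xi\big)\ge\zeta\delta^3/4,
\]
because $g_0^*+g_+(1)\ge\delta$ by irreducibility. It remains to note that $|\omega|\le1.01$.
\end{proof}

Below, a function is called analytic on a compact set if it is analytic in a neighborhood of it.

\begin{proposition}\label{prop:cont}
For $|y|=1$, the function $\Pi(\cdot,y)$ extends analytically to $\DD$ and is bounded there by $\delta^{-O(1)}$. The same holds for $\Pi(x,\cdot)$ with $|x|=1$.
\end{proposition}
\begin{proof}
On the disc of radius $e^\tau$ this follows from Lemma~\ref{lem:lyap}. The set $\DD$ is the union of that disc and
\[
\cA=\{e^{a+\ii\alpha}:|\sin\alpha|\ge\tau,\ 0\le a\le\eta|\sin\alpha|\}.
\]
Let $\Omega$ be the closed unit disc or the set $\Omega_1=\{\varrho e^{\ii\beta}:0\le\varrho\le e^{\eta|\sin\beta|}\}\subset\DD$. Suppose that
\begin{enumerate}[(i)]
\item $\Pi_2$ is analytic on $\Omega$ and bounded there by $\delta^{-O(1)}$;
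\item $|Q_4|\ge\delta^{O(1)}$ on $\cA\times\partial\Omega$;
\item $Q_4(x,y)\ne0$ for $x\in\cA$ and $y\in\Omega$ with $|x|=1\le|y|$.
\end{enumerate}
We show that $\Pi_1$ and $\Pi(\cdot,y)$, $|y|=1$, then extend to $\DD$ with the required bound.

Let $x\in\cA$ with $|x|=1$. By Lemma~\ref{lem:kernel}, $\Re Q_4(x,y)>0$ on $|y|=1$. By the argument principle, the polynomial $yQ_4(x,y)$ has exactly one zero in the unit disc, and by (iii) it has no other zero in $\Omega$. By (ii) the number of zeros in $\Omega$ does not change when $x$ moves radially in $\cA$. So there is a unique zero $Y(x)\in\Omega$. It is simple, and hence analytic on $\cA$. Define
\[
\Pi_1(x)=-\frac{Q_2\Pi_2+Q_3\Pi_3}{Q_1}\bigg|_{y=Y(x)},\qquad
\Pi_4(x,y)=-\frac{y\,(Q_1\Pi_1+Q_2\Pi_2+Q_3\Pi_3)}{yQ_4}.
\]
The product $Q_2\Pi_2$ is analytic in $y\in\Omega$, and bounded by $\delta^{-O(1)}$ by the maximum principle. By Lemma~\ref{lem:boundary}, $\Pi_1$ is therefore analytic on $\cA$ and bounded by $\delta^{-O(1)}$. The numerator of $\Pi_4$ vanishes at $y=Y(x)$, so the factor $y-Y(x)$ cancels and $\Pi_4$ is analytic on $\cA\times\Omega$. It is bounded by $\delta^{-O(1)}$, by (ii) and the maximum principle in $y$.

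By~\eqref{eq:fe}, these definitions agree with the original functions for $|x|=1$ and $|y|\le1$. Each of the two components of $\cA\cap\{|x|\le e^\tau\}$ contains an arc of the unit circle. By the identity theorem, we have obtained continuations to $\DD$.

We use this argument twice. First exchange the coordinates and let $\Omega$ be the unit disc. Condition (i) holds for $\Pi_1$ by Lemma~\ref{lem:lyap}, and (ii) and (iii) follow from Lemma~\ref{lem:kernel} with $\eta_1=0$. This continues $\Pi_2$ and $\Pi(x,\cdot)$ to $\DD$. In particular, (i) now holds in the original coordinates for $\Omega=\Omega_1$. Lemma~\ref{lem:kernel} gives (ii) with $\eta_2=\eta$, and (iii) with $\eta_1=0$. This continues $\Pi(\cdot,y)$.
\end{proof}

\subsection{Approximation by product forms}\label{ssec:approx}

\begin{theorem}\label{th:approx}
There is an absolute constant $c$ such that the following holds under Assumption~\ref{ass}. For $H\ge cL$ and $K\ge1$, some $\bar\pi\in\GG\otimes\GG$ of total mass one satisfies
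\[
\|\bar\pi-\pi\|_1\le2^{O(H)}e^{-\eta K/20}.
\]
\end{theorem}
\begin{proof}
Choose $c\ge1$ such that $2^H\ge3/\tau$. Identify sequences with their generating functions, and let $B(x)=\prod_{j\le J}(x-r_j)/(1-r_jx)$. The orthogonal complement of $\GG$ consists of the functions that vanish at $r_1,\dots,r_J$. It has the orthonormal basis $x^kB(x)$, $k\ge0$. On the unit circle $\overline{B(x)}=B(1/x)$, and $B(1/x)$ is analytic for $|x|\ge1$. For $|y|=1$, Proposition~\ref{prop:cont} therefore gives
\begin{equation}\label{eq:coef}
\langle\Pi(\cdot,y),x^kB\rangle=\frac1{2\pi\ii}\oint_{\partial\DD}\Pi(x,y)B(1/x)\frac{dx}{x^{k+1}} .
\end{equation}
For $x=e^{a+\ii\alpha}\in\partial\DD$ we have
\[
B(1/x)=\prod_{j\le J}\frac{w_j-v}{w_j+v},\qquad v=\frac{x-1}{x+1}=\frac{\sinh a+\ii\sin\alpha}{\cosh a+\cos\alpha}.
\]
Here $\Re v\ge\eta|v|/2$ and $\tau/3\le|v|\le3/\tau$. All factors have modulus at most one. At least $K$ of the $w_j$ lie in $[|v|/2,2|v|]$, and for these
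\[
\Big|\frac{w_j-v}{w_j+v}\Big|^2=1-\frac{4w_j\Re v}{|w_j+v|^2}\le1-\frac{4\eta}9 .
\]
So $|B(1/x)|\le e^{-\eta K/5}$, and~\eqref{eq:coef} has modulus at most $\delta^{-O(1)}e^{-\eta K/5}e^{-\tau k}$.

Square this bound, sum over $k$ and integrate over $y$. By Parseval's identity, projecting $\pi$ onto $\GG$ in the first coordinate changes it by at most $\delta^{-O(1)}e^{-\eta K/5}$ in $\ell^2(S)$. The same is true for the second coordinate. Hence the orthogonal projection $\hat\pi$ of $\pi$ onto $\GG\otimes\GG$ satisfies
\[
\|\hat\pi-\pi\|_2\le\delta^{-O(1)}e^{-\eta K/5}.
\]

As $\|\hat\pi\|_2\le1$, Lemma~\ref{lem:basis} gives $\|\hat\pi\|_V\le J\Lambda\le2^{O(H)}K^7$. Lemma~\ref{lem:lyap} gives $\|\pi\|_V\le\delta^{-O(1)}$. Two applications of Cauchy--Schwarz show that $\|\nu\|_1^2\le\|\nu\|_V\|\nu\|_2\|1/V\|_2$ for every $\nu$. Therefore
\[
\|\hat\pi-\pi\|_1\le2^{O(H)}K^{7/2}e^{-\eta K/10}\le2^{O(H)}e^{-\eta K/20},
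\]
where we used $1/\eta\le\delta^{-O(1)}\le2^{O(H)}$. Finally, add to $\hat\pi$ the multiple of the probability distribution $(1-r_1)^2r_1^{|n|}$ that makes the total mass one. This at most doubles the error.
\end{proof}

\subsection{Main result: A feasible program with an exponentially small gap}\label{ssec:main}

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Let $R$ satisfy Assumption~\ref{ass}, let $F$ be $C$-linear and satisfy~\eqref{eq:F}, and let $M$ be a bias constant, for instance any $M\ge\exp(cL^2/\kappa)$.
\begin{enumerate}[(i)]
\item For all $H,K\ge1$, Problems~\ref{pr:up} and~\ref{pr:low} are feasible linear programs with $O(H^2K^2)$ variables and constraints. Their optimal values $\FF^+$ and $\FF^-$ satisfy $\FF^-\le\FF\le\FF^+$.
\item If $H\ge cL$, then
\[
\FF^+-\FF^-\le M\,2^{cH}\exp\big(-K\sqrt\kappa/c\big).
\]
\end{enumerate}
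In particular, a gap of at most $\eps$ is attained with the number of variables and constraints given in~\eqref{eq:size}.
\end{theorem}
\begin{proof}
The stated choice of $M$ is valid by Theorem~\ref{th:bias}. By Lemma~\ref{lem:basis}, every $\bar\pi\in\GG\otimes\GG$ of total mass one gives a feasible point, with $G_{ij}=|E_{ij}|$. At any feasible point $\|\bar\pi P-\bar\pi\|_V\le\Lambda\sum G_{ij}$. Together with Theorem~\ref{th:error} this proves (i).

For (ii), take the feasible point given by Theorem~\ref{th:approx}. By orthogonality,
\[
\sum_{i,j}|E_{ij}|\le(J+2)\|\bar\pi P-\bar\pi\|_2\le(J+2)\|(\bar\pi-\pi)P-(\bar\pi-\pi)\|_1\le2(J+2)\|\bar\pi-\pi\|_1 .
\]
Evaluating both objectives at this point, we obtain
\[
\FF^+-\FF^-\le2M\Lambda\sum_{i,j}|E_{ij}|\le M2^{O(H)}K^7e^{-\eta K/20}\le M2^{O(H)}e^{-\eta K/40}.
\]
For the last claim take $H=\lceil cL\rceil$, $\log M=O(L^2/\kappa)$ and a sufficiently large $K$ of order $\kappa^{-1/2}(\log(1/\eps)+L^2/\kappa)$.
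\end{proof}

\begin{corollary}\label{cor:time}
Let $R$ satisfy Assumption~\ref{ass} and let $F$ be $C$-linear, both given by rational numbers with $b$ bits in total. An interval of length at most $\eps$ that contains $\FF$ can be computed in time polynomial in $b$, $\log(1/\eps)$ and $1/\kappa$.
\end{corollary}
\begin{proof}
We can take $\delta=2^{-O(b)}$, and scaling $F$ to~\eqref{eq:F} changes $\eps$ by a factor $2^{-O(b)}$. The rational number $(1-\sigma_{12}^2/(\sigma_1^2\sigma_2^2))/2$ lies in $[\kappa/2,\kappa]$ and can replace $\kappa$ in the choice of $K$ and of an integer $M$. The coefficients of the programs are obtained from the rational functions~\eqref{eq:phi} by evaluation at $0$ and $1$, differentiation, and solving linear systems of order $J+2$. They are computable in polynomial time, and so are the optimal values~\cite{Schrijver}.
\end{proof}

\section{Generalization and variations}\label{sec:general}

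\subsection{Zero drift}\label{ssec:zero}

Because~\eqref{eq:size} is polylogarithmic in $1/\delta$, we can handle $m=0$ by adding a very small drift. Suppose that Assumption~\ref{ass}(a) holds and that
\begin{equation}\label{eq:zero}
m=0,\qquad m_1'<0,\qquad m_2''<0,\qquad
\sigma_1^2\frac{m_2'}{|m_1'|}+\sigma_2^2\frac{m_1''}{|m_2''|}+2\sigma_{12}<0 .
\end{equation}
This is the known ergodicity condition obtained from a quadratic Lyapunov function~\cite{FMM}. For $0<t\le1/2$, let $R_t$ be the walk that, in the interior, makes the step $-d_1$ with probability $t$, and otherwise moves as $R$. Let $\FF_t$ be its performance. In this subsection constants may depend on $R$.

\begin{theorem}\label{th:zero}
Let Assumption~\ref{ass}(a) and~\eqref{eq:zero} hold, and let $F$ be $C$-linear with $|F|\le1$. There are $c_R,\beta_R>0$ such that $|\FF-\FF_t|\le c_Rt^{\beta_R}$. Hence, for $\eps\le1/2$ and a suitable $t$, Problems~\ref{pr:up} and~\ref{pr:low} for $R_t$, widened by $c_Rt^{\beta_R}$, bound $\FF$ with a gap of at most $\eps$ using $O(\log^6(1/\eps))$ variables and constraints.
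\end{theorem}
\begin{proof}
Choose $a_1>m_2'/|m_1'|$ and $a_2>m_1''/|m_2''|$ with $a_1\sigma_1^2+a_2\sigma_2^2+2\sigma_{12}<0$. Let $U(n)=a_1n_1^2+2n_1n_2+a_2n_2^2$. Outside a finite set, $PU-U$ is bounded by a negative constant. As $U$ increases in both coordinates, this also holds for $R_t$, uniformly in $t$. Each transition of $R$ keeps at least half of its probability in $R_t$. So for all these walks the expected time to reach the origin from $n$ is $O(1+U(n))$.

One step changes $U$ by $O(\sqrt U)$ away from the origin. For $0<\gamma\le1$, Taylor's formula gives, outside a finite set,
\[
PU^{1+\gamma}-U^{1+\gamma}\le U^\gamma\big((1+\gamma)(PU-U)+O(\gamma)\big).
\]
Fix $\gamma$ so small that this is negative. Then $PU^{1+\gamma}-U^{1+\gamma}$ is bounded above on $S$.

Start both walks at the origin, and let $T$ be the return time of $R$. Before each step toss an independent coin with success probability $t$. The walks can be coupled to agree up to the time $T'$ of the first success. We have $\PP(T'<T)\le t\,\EE T$, and optional stopping gives $\EE[U(X_{T'})^{1+\gamma};T'<T]=O(\EE T)$. The first cycles of the two walks coincide unless $T'<T$. By H\"older's inequality, their expected lengths, and also their expected rewards, differ by
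\[
O\big(\EE[1+U(X_{T'});T'<T]\big)=O\big(t^{\gamma/(1+\gamma)}\big).
\]
The cycle formula now gives the first claim.

The walk $R_t$ has interior drift $(-t,-t)$. It satisfies Assumption~\ref{ass} with a margin proportional to $t$ and with $\kappa$ bounded below. Apply Theorem~\ref{th:main} with gap $\eps/2$ and $t=\min\{1/2,(\eps/(4c_R))^{1/\beta_R}\}$.
\end{proof}

\subsection{Lower bounds on the number of ratios}

Theorem~\ref{th:approx} reaches error $\eps$ with $J=O(\kappa^{-1/2}L(L+\log(1/\eps)))$ ratios, which depend on the walk only through $\delta$ and $\kappa$. For $\kappa=1$, small $\delta$ and $\eps\le\delta$, this is optimal up to a constant factor. The argument is Newman's~\cite{Newman}.

\begin{proposition}
Let $\delta<1/48$ and $\eps<\sqrt\delta$, and let $r_1,\dots,r_J\in(-1,1)$ be any distinct numbers. Suppose that, for every walk with margin $\delta$ and $\kappa=1$, the distribution $\pi$ is within $\eps$ in $\ell^1(S)$ of the span of the $r_i^{n_1}r_j^{n_2}$. Then
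\[
J\ge\frac15\log\frac1{48\delta}\,\log\frac{\sqrt\delta}\eps .
\]
\end{proposition}
\begin{proof}
For $1/2\le r\le1-16\delta$, give each step $e_i$ probability $r/4$ and each permitted step $-e_i$ probability $1/4$, and let the walk stay put otherwise. It has margin $\delta$, $\kappa=1$ and marginal distribution $(1-r)r^{n_1}$. The $\ell^2$ distance from this marginal to $\GG$ is $\sqrt v\,|B(r)|$, where $v=(1-r)/(1+r)$. With $w_j=(1-r_j)/(1+r_j)$ it follows that
\[
\sum_j\log\Big|\frac{w_j+v}{w_j-v}\Big|\ge\log\frac{\sqrt\delta}\eps,\qquad16\delta\le v\le1/3 .
\]
Integrate with respect to $dv/v$. Each term on the left is non-negative, and its integral over $(0,\infty)$ equals $4\sum_{k\ge0}(2k+1)^{-2}<5$.
\end{proof}

The factor $\kappa^{-1/2}$ is needed even if arbitrary product forms, adapted to the walk, are allowed.

\begin{proposition}\label{prop:kappa}
There are walks satisfying Assumption~\ref{ass}, with $\kappa$ arbitrarily small and $\delta\ge\kappa/2$, for which every $\bar\pi$ with $\|\bar\pi-\pi\|_1\le1/2$ has matrix rank at least $1/(64\sqrt\kappa)$.
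\end{proposition}
\begin{proof}
Let $0<t\le1/10$, $\lambda=1/4$, $\mu=\lambda+t$ and $q=t^2/10$. Take
\[
p_{d_1}=p_{3,d_1}=\lambda,\qquad p_{-d_1}=\mu,\qquad p_{-e_1}=p_{-e_2}=q,\qquad p_{1,-e_1}=p_{2,-e_2}=1,
\]
with the remaining probability on the zero step. Assumption~\ref{ass} holds with $\delta=q$, and $q\le\kappa\le2q$.

Let $\pi'(n)$ be the stationary probability of being at $n$ without having made a step $-e_i$ since the last visit to the origin. Then $\pi'$ is diagonal. Its balance equations give $\pi'(j,j)=\pi(0)r^j$, where $r$ is the root in $(0,1)$ of $(1-r)(\lambda-\mu r)=2qr$. Checking signs shows $1-8t<r<\lambda/\mu$. So the entries of $\pi'$ are at most $\pi(0)\le1-r\le8t$, and $\sum_jj\pi'(j,j)\le\lambda/t$. Away from the origin, $\max\{n_1,n_2\}$ has drift at most $-t$. Therefore
\[
\|\pi-\pi'\|_1\le\sum_j2q\,\pi'(j,j)\,j/t\le1/20 .
\]
Let $\bar\pi$ have rank $J$, and let $N$ be the orthogonal projection onto the complement of its column space. The entries of $N$ have modulus at most one, and $\sum_j(1-N_{jj})=J$. Hence
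\[
\tfrac{19}{20}-8tJ\le\operatorname{tr}(N\pi')=\operatorname{tr}\big(N(\pi'-\bar\pi)\big)\le\|\pi'-\bar\pi\|_1\le\tfrac{11}{20}.
\]
It follows that $J\ge1/(20t)\ge1/(64\sqrt\kappa)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Joint departures}

For the walk of Section~\ref{sec:motivation}, let $1/2\le\lambda/\mu<1$ and $0<\mu^*\le\mu$. By~\eqref{eq:joint}, Theorem~\ref{th:main} applies with $\kappa\ge1/3$ and $L=-\log((\mu-\lambda)\mu^*)$. The mean queue length and the probability of an empty system are thus bounded to within $\eps$ by programs with $O(L^2(\log(1/\eps)+L^2)^2)$ variables. This covers all stable loads at which the programs of~\cite{GBO} were found infeasible. By Proposition~\ref{prop:trunc}, a truncation that retains half of the probability needs at least $e^{L/2}/8$ states.

\subsection{Coupled processors}

In this model customers arrive with probabilities $\lambda_1,\lambda_2$. They are served with probabilities $\mu_1,\mu_2$ in the interior and $\mu_h,\mu_v$ on the axes. Let all six be positive. There are no diagonal steps, so $\kappa=1$. By the stability criterion, every positive recurrent instance with $(\lambda_1,\lambda_2)\ne(\mu_1,\mu_2)$ satisfies Assumption~\ref{ass}. This includes instances with $\lambda_1>\mu_1$, in which the first queue is stable only because it is served faster when the second is empty. For all these instances Corollary~\ref{cor:time} gives a running time polynomial in the input length and $\log(1/\eps)$.

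\section{Discussion}\label{sec:disc}

Under Assumption~\ref{ass}, optimizing over the approximating measure turns the Markov reward approach into a linear program that is always feasible and reaches any prescribed accuracy. For $\kappa$ bounded below, its size is polylogarithmic in the inverse accuracy and the inverse margin.

Three limitations remain. The size is polynomial in $1/\kappa$, and Proposition~\ref{prop:kappa} shows that an approximation of $\pi$ by product forms cannot avoid this. For zero drift we have treated only bounded performance measures, with constants that depend on the walk. Finally, the absolute constants are effective but large, and we have not evaluated them or run numerical experiments. In applications one would use a bias constant derived for the model at hand, as Theorem~\ref{th:main} permits.

\begin{thebibliography}{99}
\small
\bibitem{AWZ} I.~J.~B.~F. Adan, J.~Wessels and W.~H.~M. Zijm, \emph{A compensation approach for two-dimensional Markov processes}, Adv. Appl. Probab. 25 (1993), 783--817.
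\bibitem{KMSS} A.~Bahari Kordabad, R.~Majumdar, V.~R. Sathiyanarayana and S.~Soudjani, \emph{Complete certificates for long-run average costs}, arXiv:2611.36435.
\bibitem{BG17} X.~Bai and J.~Goseling, \emph{Inhomogeneous perturbation and error bounds for the stationary performance of random walks in the quarter plane}, arXiv:1708.09272.
\bibitem{BG18} X.~Bai and J.~Goseling, \emph{A linear programming approach to Markov reward error bounds for queueing networks}, arXiv:1811.08667.
\bibitem{BG19} X.~Bai and J.~Goseling, \emph{Bounds on the bias terms for the Markov reward approach}, arXiv:1901.00677.
\bibitem{BKKN} T.~Br\'azdil, S.~Kiefer, A.~Ku\v cera and P.~Novotn\'y, \emph{Long-run average behaviour of probabilistic vector addition systems}, arXiv:1505.02655.
\bibitem{CBG} Y.~Chen, R.~J. Boucherie and J.~Goseling, \emph{Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms}, arXiv:1502.07218.
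\bibitem{DP} N.~M. van Dijk and M.~L. Puterman, \emph{Perturbation theory for Markov reward processes with applications to queueing systems}, Adv. Appl. Probab. 20 (1988), 79--98.
\bibitem{FIM} G.~Fayolle, R.~Iasnogorodski and V.~Malyshev, \emph{Random Walks in the Quarter-Plane}, Springer, 1999.
\bibitem{FMM} G.~Fayolle, V.~A. Malyshev and M.~V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}, Cambridge University Press, 1995.
\bibitem{Freedman} D.~A. Freedman, \emph{On tail probabilities for martingales}, Ann. Probab. 3 (1975), 100--118.
\bibitem{GBO} J.~Goseling, R.~J. Boucherie and J.-K. van Ommeren, \emph{A linear programming approach to error bounds for random walks in the quarter-plane}, Kybernetika 52 (2016), 757--784. We refer to the version arXiv:1409.3736.
\bibitem{HK} R.~van der Hofstad and M.~Keane, \emph{An elementary proof of the hitting time theorem}, Amer. Math. Monthly 115 (2008), 753--756.
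\bibitem{IG} A.~Infanger and P.~W. Glynn, \emph{A new truncation algorithm for Markov chain equilibrium distributions with computable error bounds}, arXiv:2208.14406.
\bibitem{KM} M.~Kobayashi and M.~Miyazawa, \emph{Revisit to the tail asymptotics of the double QBD process: refinement and complete solutions for the coordinate and diagonal directions}, arXiv:1201.3167.
\bibitem{KK} S.~Kumar and P.~R. Kumar, \emph{Performance bounds for queueing networks and scheduling policies}, IEEE Trans. Automat. Control 39 (1994), 1600--1611.
\bibitem{KTSB} J.~Kuntz, P.~Thomas, G.-B. Stan and M.~Barahona, \emph{Approximations of countably-infinite linear programs over bounded measure spaces}, arXiv:1810.03658.
\bibitem{Kw} M.~Kwa\'snicki, \emph{Boundary traces of shift-invariant diffusions in half-plane}, arXiv:1912.00072.
\bibitem{MSK} H.~Masuyama, Y.~Sakuma and M.~Kobayashi, \emph{Simple error bounds for the QBD approximation of a special class of two dimensional reflecting random walks}, arXiv:1611.02407.
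\bibitem{MT} S.~Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.
\bibitem{Newman} D.~J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J. 11 (1964), 11--14.
\bibitem{Schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
\bibitem{Walsh} J.~L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, American Mathematical Society, 1935.
\end{thebibliography}

\end{document}
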